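\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reg}{\mathcal{L}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{\bf Residuals and the Polynomial-Time Regret of\\ Linear Individualized Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct methods for estimating individualized treatment rules, such as residual weighted learning, require a correct model only for the decision boundary. Their guarantees, however, concern the global solution of a non-convex problem. We ask what can be achieved in polynomial time from $n$ subjects when the optimal rule is linear in $p$ covariates with an arbitrary distribution. The answer is given by a modulus $\omega(\eta)$. It is the largest average harm that a treatment can do in a population whose outcomes, viewed without covariates, are within Hellinger-type distance $\eta$ of those of a population in which it harms nobody.
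(1) For every dominated outcome model with bounded second moments, a polynomial-time algorithm, supplied with two fixed transformations of each residual, has regret $O\big(p^{7/2}\log n\,\{\omega(n^{-1/2})+n^{-1/2}\}\big)$. No margin condition is needed.
(2) If the continuous learning with errors problem is subexponentially hard and $p\geq\exp\{(\log n)^{0.9}\}$, then every polynomial-time method has worst-case regret at least $c\,\omega(n^{-1/2})-O(n^{-1/2})$.
Under these conditions and for $p=n^{o(1)}$, the two bounds determine the exponent of the best polynomial-time rate. With bounded effects and an exact main effect, that rate is $n^{-1/3+o(1)}$ for Laplace errors, and a sharper analysis gives $(\log\log n/\log n)^2$ for normal and Poisson outcomes. If the main effect may be wrong by an arbitrary function bounded by $\kappa$, a regret of order $\kappa$ is unavoidable. Exhaustive search attains $O(\sqrt{p/n})$ in all these cases. Thus accurate residuals, which change only the constant in this statistical bound, can decide whether uniformly consistent estimation is computationally possible.
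\end{abstract}

\section{Introduction}

A treatment that helps on average may harm some patients. An individualized treatment rule (ITR) uses a patient's covariates to decide who should receive it. One can estimate such a rule by fitting the mean outcome in each arm and comparing the fits \citep{QM}. Alternatively, one can search a class of rules for the best estimated value \citep{Zhang,Zhao}. The attraction of the second route is that a simple rule can be optimal even when the treatment effect is complicated.

Residual weighted learning (RWL), introduced by \citet{RWL}, is a leading method of the second kind. It subtracts a fitted main effect from the outcome and minimizes a residual weighted ramp loss. Its authors stress two forms of robustness. A linear rule requires only a linear boundary, and consistency survives a poor fit of the main effect. Later work supports the view that the main effect matters for variance \citep{AOL,MoLiu}, and shows that exact value maximization over linear rules has regret of order $\sqrt{p/n}$ \citep{KT,AW}. The guarantees for RWL and for value maximization concern global optimizers, whereas the difference of convex algorithm used for RWL finds a stationary point. It is therefore natural to ask which of these forms of robustness can be kept by an algorithm that runs in polynomial time.

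For binary outcomes, this is the problem of learning halfspaces with Massart noise. Efficient algorithms can reach an error equal to the largest label flip probability \citep{DGT,CKMY}. They cannot do much better, either in the statistical query model \citep{DK,NT} or under lattice assumptions \citep{DKMR}. More is possible with Gaussian covariates \citep{DKKTZ}. For real outcomes with independent additive noise, there are distribution-free algorithms when the mean is a known monotone function of a linear score \citep{DKPT}. These results do not cover a continuous or count outcome whose treatment effect is arbitrary apart from its sign. Nor do they say what residuals contribute.

In this article we treat general outcome models. Suppose that the covariates are discarded after the residuals have been formed. A population in which a treatment harms some patients may then be indistinguishable from one in which it harms none. We call the largest harm that can be concealed in this way the \emph{hidden harm}. Our main result is that hidden harm is the polynomial-time minimax regret, up to a factor polynomial in $p$ and $\log n$ and an additive term of order $n^{-1/2}$. The upper bound needs a dominated model, and treats the evaluation of a fixed function of one outcome as a single step. The lower bound needs a lattice hardness assumption and a growing dimension. Both need bounded second moments. Informally, an efficient method can always find \emph{who} is harmed only to the extent that the residuals alone reveal that \emph{someone} is.

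Table~\ref{tab} lists some consequences. Exhaustive search has regret $O(\sqrt{p/n})$ in every row, so the differences between the rows are entirely computational.

\begin{table}[ht]
\centering
\caption{Order of the best worst-case regret in polynomial time. Effects are bounded, errors are independent of covariates and treatment, and $\exp\{(\log n)^{0.9}\}\leq p=n^{o(1)}$. Lower bounds use Assumption~\ref{clwe}. The binary row recovers known hardness.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Outcome & Main effect & Regret\\
\midrule
Laplace errors & exact & $n^{-1/3+o(1)}$\\
Laplace errors & wrong by at most $\kappa\leq1$ & $\kappa+n^{-1/3+o(1)}$\\
Normal errors & bounded error, mean square $\leq n^{-1/2}$ & $(\log\log n/\log n)^2$\\
Poisson counts & exact and bounded & $(\log\log n/\log n)^2$\\
Binary & exact & $1$\\
Continuous, three arms & exact & $1$\\
\bottomrule
\end{tabular}
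\end{table}

There are three contributions. (1) We give a cutting-plane algorithm that returns a linear rule, with a regret bound that holds for every covariate distribution. (2) We prove a conditional computational no-free-lunch theorem that matches this bound in exponent. (3) We compute the rates in Table~\ref{tab}. We also show that, with accurate residuals, regret $O(1/\log n)$ is attainable for every bounded error distribution, without knowing that distribution.

Several ideas are borrowed. Moduli of continuity describe statistical minimax rates in \citet{DL}, and our construction of weights uses the duality between moduli and linear estimators \citep{JN,PW}. Transforming a noisy response to obtain an unbiased loss appears in \citet{Nat}. Cutting planes for Massart noise appear in \citet{CKMY}, and weighting by the inverse margin in \citet{CKST} and \citet{DZ}. Our hard covariate distribution adapts those of \citet{DK} and \citet{DKMR}, including the removal of points near the boundary in the latter. As in \citet{Tiegel}, the reduction starts from continuous learning with errors. Polynomial weights and moment matching follow \citet{CL} and \citet{WY}, and deconvolution follows \citet{JFan}. What is new is that a single modulus governs both the algorithm and the reduction.

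Section 2 defines hidden harm and presents the algorithm. Section 3 gives the general upper and lower bounds. Section 4 treats particular types of outcomes, and Section 5 is a discussion. The proofs are in the Appendix.

\section{Methodology}

\subsection{Residual Weighted Learning}

We observe $n$ independent copies of $(X,A,R)$. Here $X$ is a vector of $p$ covariates, the treatment $A\in\{1,-1\}$ is assigned by a fair coin, and larger outcomes $R$ are better. Write
\[
\E(R\mid X,A)=\mu(X)+\delta(X)A .
\]
Let $g$ be a working version of the main effect $\mu$, either fixed or fitted on separate data. Put $Y=(A,R-g(X))$ and $S=A\{R-g(X)\}$. Then $\E(S\mid X)=\delta(X)$ for every $g$. With $t_-=\max(-t,0)$, the \emph{regret} of a rule $d$ is
\[
\Reg(d)=\E\{d(X)\delta(X)\}_- .
\]
This is half the difference between the optimal value and the value of $d$.

Let $z=(1,x^T)^T$ and $q=p+1$. A linear rule has the form $d_w(x)=\sign(w^Tz)$, where $\sign(0)=-1$. Throughout, we assume that some linear rule $d^*$ is optimal:
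\begin{equation}\label{linear}
d^*(X)\delta(X)\geq0\quad\text{almost surely}.
\end{equation}
So that running time is meaningful, covariates are recorded to finite precision. After rescaling, they are integers of at most $b$ bits. No regret bound depends on $b$.

Let $\Pn$ denote the sample average. Minimizing the residual weighted misclassification error of \citet{RWL} is the same as maximizing $\Pn\{Sd(X)\}$. If $\E S^2\leq M^2$, the exact maximizer over linear rules has expected regret at most $CM\sqrt{p/n}$; see (\ref{vc}) below. We take $M\geq1$ and $n\geq3$. The letters $c,C$ denote positive constants, which are universal in Sections 2 and 3.

\subsection{Outcome Models and Hidden Harm}

An \emph{outcome model} is a family $\{P_\theta:\theta\in\Theta\}$ of possible laws for $Y$ given $X=x$, with $P_\theta S^2\leq M^2$. The general theory uses only that $S$ is a function of $Y$, so $Y$ may contain further information. Put $\delta_\theta=P_\theta S$ and $\Theta_s=\{\theta:s\delta_\theta\geq0\}$ for $s=\pm1$. We assume that both sets are nonempty.

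Let $\mathcal P_n(\Theta,p)$ consist of all laws of $(X,Y)$ that satisfy (\ref{linear}), have $b\leq n$, and have $Y\mid X=x\sim P_{\theta(x)}$. The distribution of $X$ and the function $\theta(\cdot)$ are otherwise arbitrary.

For a finitely supported probability measure $G$ on $\Theta$, let
\[
P_G=\int P_\theta\,G(d\theta),\qquad h_s(G)=\int(s\delta_\theta)_-\,G(d\theta).
\]
Thus $h_s(G)$ is the regret from giving treatment $s$ to everyone in the population $G$. We compare laws by $\Delta(P,Q)=\int(dP-dQ)^2/(dP+dQ)$, which lies between $\int(\sqrt{dP}-\sqrt{dQ})^2$ and twice that quantity.

\begin{definition}
The hidden harm of the outcome model at resolution $\eta\geq0$ is
\[
\omega(\eta)=\sup\big\{h_s(G):\ s=\pm1,\ G\text{ on }\Theta,\ H\text{ on }\Theta_s,\ \Delta(P_G,P_H)\leq\eta^2\big\},
\]
where $G$ and $H$ are finitely supported probability measures.
\end{definition}

The definition involves no covariates, rules or algorithms. Replacing $G$ by $t^{-2}G+(1-t^{-2})H$ and using the convexity of $\Delta$ gives
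\begin{equation}\label{scale}
\omega(t\eta)\leq t^2\omega(\eta),\qquad t\geq1 .
\end{equation}

\subsection{Harm Weights}

In RWL, the evidence that treatment $s$ is wrong for a subject is $-sS$. Its mean is $-s\delta(x)$, so large benefits to some patients can cancel harm to others. We replace it by a transformation $N_s(Y)$ whose mean has the same sign but is never very negative. Writing $\bar N_s(x)=\E(N_s\mid X=x)$, we ask that
\begin{equation}\label{mean}
\begin{aligned}
\bar N_s(x)&\geq\{s\delta(x)\}_--a-\zeta(x)&&\text{for all }x,\\
\bar N_s(x)&\leq\zeta(x)&&\text{if }s\delta(x)\geq0,\\
\bar N_s(x)&\geq-\zeta(x)&&\text{if }s\delta(x)\leq0 .
\end{aligned}
\end{equation}
The constant $a\geq0$ limits the cancellation, and the function $\zeta\geq0$ allows small errors of sign. The next definition also accounts for sampling variation.

\begin{definition}\label{adm}
Let $\lambda>0$. Weights $W_1(Y),W_{-1}(Y)$ are $(a,\zeta,\lambda)$-admissible if $|W_s|\leq2/\lambda$ and, for $s=\pm1$,
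\begin{align}
\lambda^{-1}\log\E(e^{-\lambda W_s}\mid X=x)&\leq a+\zeta(x)-\{s\delta(x)\}_-&&\text{for all }x,\label{w1}\\
\lambda^{-1}\log\E(e^{\lambda W_s}\mid X=x)&\leq\zeta(x)&&\text{if }s\delta(x)\geq0,\label{w2}\\
\lambda^{-1}\log\E(e^{-\lambda W_s}\mid X=x)&\leq\zeta(x)&&\text{if }s\delta(x)\leq0.\label{w3}
\end{align}
\end{definition}

Good weights exist whenever little harm can be hidden.

\begin{lemma}\label{dual}
Suppose that the outcome model is dominated by a $\sigma$-finite measure. Let $\eta>0$ and $\bar\omega>0$ satisfy $\omega(\eta)\leq\bar\omega$. There are weights that are $(0,\bar\omega,\eta^2/(4\bar\omega))$-admissible for every function $\theta(\cdot)$.
\end{lemma}

\subsection{Implementation}

The algorithm maintains an ellipsoid $\{\bar w+Bv:\|v\|\leq1\}$ of candidate coefficient vectors. Let $\Xi\subset\{\pm1\}^q$ be a multiset, closed under negation, whose uniformly chosen element has four-wise independent coordinates. One of size $O(q^2)$ can be constructed in polynomial time \citep{ABI}. Put $\rho=1/(2q\lceil\sqrt q\rceil)$.

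\medskip
\noindent\textbf{Algorithm 1.} Start from $\bar w=0$ and $B=I$. Repeat steps 1--3 a fixed, sufficiently large polynomial number of times in $p$ and $b$.
\begin{enumerate}
\item Store $\bar w$.
\item For each $\xi\in\Xi$, form the probe $w=\bar w+\rho B\xi$. With $s_i=\sign(w^Tz_i)$, compute
\[
\Gamma(w)=\frac1n\sum_{i=1}^n\frac{W_{s_i}(y_i)\,s_iz_i}{|w^Tz_i|+\rho\|B^Tz_i\|},\qquad J(w)=w^T\Gamma(w).
\]
\item Select the probe with the largest $J(w)$. If $J(w)\leq0$, leave the loop. Otherwise update the ellipsoid with the cut $\{u:u^T\Gamma(w)\leq J(w)\}$.
\end{enumerate}
Return the rule $\hat d=d_{\bar w}$ that maximizes $\Pn\{Sd_{\bar w}(X)\}$ over the stored centers.
\medskip

The cut in step 3 implies $(u-\bar w)^T\Gamma\leq\|B^T\Gamma\|/(2q)$. For such a cut, the shallow-cut ellipsoid method encloses the retained set in an ellipsoid whose volume is smaller by a factor $e^{-c/q}$, and polynomially many digits suffice \citep[Chapter 3]{GLS}. Thus, given the weights, the running time is polynomial in the length of the input. One may also run the loop with polynomially many pairs of weights and pool the centers before the final selection.

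\section{Theoretical Properties}

\subsection{Excess Risk}

\begin{theorem}\label{upper}
Assume (\ref{linear}) and $\E S^2\leq M^2$. If the weights are $(a,\zeta,\lambda)$-admissible, then Algorithm 1 satisfies
\[
\E\Reg(\hat d)\leq32a+Cp^{3/2}\Big\{\E\zeta(X)+\frac{p^2\log n}{\lambda n}\Big\}+CM\sqrt{p/n}.
\]
If several runs are pooled, it suffices that one of them uses such weights.
\end{theorem}

The term $a$ is not multiplied by a power of $p$. This will allow sharp results even when the rate is logarithmic.

\begin{corollary}\label{simple}
Assume (\ref{linear}), (\ref{mean}), $\E S^2\leq M^2$ and $\E N_s^2\leq V$. Put $\lambda=p\sqrt{\log n/(nV)}$, and let $W_s$ be $N_s$ clipped to $[-1/\lambda,1/\lambda]$. Then
\[
\E\Reg(\hat d)\leq32a+C\big\{p^{3/2}\E\zeta(X)+p^{5/2}\sqrt{V\log n/n}+M\sqrt{p/n}\big\}.
\]
\end{corollary}

\subsection{A Computational No-Free-Lunch Theorem}

An \emph{efficient learner} works as follows for each $n$. Each $Y_i$ is encoded in $n^{O(1)}$ bits by a fixed measurable map, which may depend on the outcome model and is not charged for. A randomized Boolean circuit of size $n^{O(1)}$ then receives the covariates, the encoded outcomes and a new $x$, and returns a treatment $\hat d(x)$. The rule need not be linear. This covers every polynomial-time method that reads the outcomes to polynomially many digits. It also covers Algorithm 1, with rounded values of $(S,W_1,W_{-1})$ as the code.

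Our lower bound rests on the continuous learning with errors (CLWE) problem. In dimension $r$, one receives independent pairs $(u,\phi)$ with $u\sim N(0,I_r)$. Under the null hypothesis, $\phi$ is uniform modulo 1 and independent of $u$. Under the alternative,
\[
\phi=\sqrt r\,v^Tu+e\pmod 1,\qquad e\sim N(0,r^{-4}),
\]
where $v$ is a uniformly chosen unit vector common to all pairs.

\begin{assumption}\label{clwe}
For all large $r$, no Boolean circuit of size $2^{r^{0.6}}$ that reads binary digits of such pairs has acceptance probabilities differing by more than $1/2$ under the two hypotheses.
\end{assumption}

\citet{BRST} introduced CLWE and gave a quantum reduction to it from worst-case lattice problems. The best known algorithms for those problems take time exponential in the dimension. Assumption~\ref{clwe} is a subexponential, non-uniform hardness assumption, similar to those of \citet{DKMR} and \citet{Tiegel}.

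\begin{theorem}\label{lower}
Suppose that Assumption~\ref{clwe} holds and $\exp\{(\log n)^{0.9}\}\leq p\leq n$. For every outcome model and every efficient learner, for all large $n$,
\[
\sup_{P\in\mathcal P_n(\Theta,p)}\E\Reg(\hat d)\geq c\,\omega(n^{-1/2})-Mn^{-1/2}.
\]
The model need not be dominated, and it may change with $n$ if $M$ is fixed.
\end{theorem}

The no-free-lunch theorem of \citet{RWL} concerns unrestricted decision boundaries and reflects a lack of information. Here the boundary is linear, and the data contain enough information for regret $O(\sqrt{p/n})$.

\subsection{Convergence Rate}

The two bounds meet in the range
\begin{equation}\label{range}
\exp\{(\log n)^{0.9}\}\leq p=n^{o(1)} .
\end{equation}

\begin{theorem}\label{main}
Fix a dominated outcome model.
\begin{itemize}
\item[(a)] For $p\leq n$, there is an efficient learner that returns a linear rule and satisfies
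\[
\sup_{P\in\mathcal P_n(\Theta,p)}\E\Reg(\hat d)\leq Cp^{7/2}\log n\,\big\{\omega(n^{-1/2})+Mn^{-1/2}\big\}.
\]
\item[(b)] Suppose that Assumption~\ref{clwe} and (\ref{range}) hold, and let $0<\beta\leq1/2$. Some efficient learner has worst-case expected regret at most $n^{-\beta+o(1)}$ if and only if $\omega(\eta)\leq\eta^{2\beta+o(1)}$ as $\eta\to0$. When this holds, Algorithm 1 attains the rate.
\end{itemize}
\end{theorem}

Under the conditions of (b), no choice of surrogate loss, kernel or efficient optimizer can improve on the exponent obtained by transforming each residual separately and running Algorithm 1.

\section{Rates for Different Types of Outcomes}

In this section (\ref{linear}) and (\ref{range}) hold, and $n$ is large. Constants may depend on the fixed parameters $K\geq1$ and $j$ below. All weights are explicit. The upper bounds do not use Assumption~\ref{clwe} or the lower limit on $p$.

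\subsection{Accurate residuals}

For continuous outcomes, consider
\begin{equation}\label{add}
R=\mu(X)+\delta(X)A+\epsilon,\qquad|\delta|\leq1,
\end{equation}
where $\epsilon$ has mean zero and is independent of $(X,A)$. The simulations of \citet{RWL} use this additive form with normal errors. Let $D=\mu-g$.

\begin{theorem}\label{accurate}
\begin{itemize}
\item[(a)] In (\ref{add}), let $\epsilon\sim N(0,1)$, $|D|\leq K$ and $\E D(X)^2\leq n^{-1/2}$. Algorithm 1 attains expected regret at most $C(\log\log n/\log n)^2$. Under Assumption~\ref{clwe}, every efficient learner has worst-case expected regret at least $c(\log\log n/\log n)^2$, even if $D=0$.
\item[(b)] The same upper bound and conditional lower bound hold if $R$ is Poisson with mean $\mu(X)+\delta(X)A$, where $|\delta|\leq1$, $1\leq\mu\leq K$, and $g(X)=\mu(X)$ is recorded in $Y$.
\item[(c)] In (\ref{add}), let $|\epsilon|\leq K$, $|D|\leq K$ and $\E D(X)^2\leq n^{-1/2}$. Pooled runs of Algorithm 1, with weights that do not depend on the law of $\epsilon$, attain expected regret at most $C/\log n$.
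\end{itemize}
\end{theorem}

If $g$ is fitted on a separate sample, the expectation in $\E D(X)^2$ may include that sample. For a bounded linear main effect, clipped least squares on half of the data has mean squared error $O(p\log n/n)$ for every covariate distribution \citep[Theorem 11.3]{GKKW}. Parts (a) and (c) therefore cover a correctly specified, estimated main effects model.

\subsection{Inaccurate residuals}

\begin{theorem}\label{inaccurate}
In (\ref{add}), let $D$ be an arbitrary function with $|D|\leq\kappa$, where $0\leq\kappa\leq1$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{clwe}, for every error law with finite variance, including $\epsilon=0$, every efficient learner has worst-case expected regret at least $c\kappa-O(n^{-1/2})$.
\item[(b)] Let $\epsilon$ be a sum of $j\geq1$ independent standard Laplace variables. Algorithm 1 attains expected regret at most
\[
C\big\{\kappa+(p^5\log n/n)^{1/(4j-1)}\big\}.
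\]
Under Assumption~\ref{clwe}, every efficient learner has worst-case expected regret at least $c\{\kappa+n^{-1/(4j-1)}\}$.
\end{itemize}
\end{theorem}

Take $g=0$ in (a). If the main effect is only known to be bounded, then under Assumption~\ref{clwe} no efficient method is uniformly consistent in the range (\ref{range}). This does not conflict with the consistency theorem of \citet{RWL}, which concerns a global minimizer and a fixed distribution.

\subsection{Binary outcomes and multiple arms}

In two common settings even exact residuals are insufficient.

\begin{proposition}\label{binary}
Under Assumption~\ref{clwe}, the worst-case expected regret of every efficient learner is bounded away from zero in each of the following settings.
\begin{itemize}
\item[(a)] The outcome is binary and $g=\mu=1/2$.
\item[(b)] There are three equally likely arms, and $R=\mu(X)+\beta_A(X)+\epsilon$ with $\sum_a\beta_a=0$, $|\beta_a|\leq9$ and $g=\mu$. The error is independent of $(X,A)$ and has any fixed law with mean zero and finite variance. The optimal rule is a linear rule between two specified arms.
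\end{itemize}
\end{proposition}

Hardness for binary outcomes is due to \citet{DKMR}. We include (a) to show how it follows from the modulus.

\section{Discussion}

Residuals were introduced into direct ITR estimation to improve finite sample behavior. They also have a computational role. When the main effect has been removed and the errors are independent of the covariates, the spread of the residuals carries information about the distribution of treatment effects. An efficient algorithm can use this information to keep benefits from masking harms. An unmodelled main effect destroys it.

This has a consequence for design. In a two-period crossover trial without period or carry-over effects, half the within-subject difference follows (\ref{add}) with $\mu=0$, provided the errors are additive and independent of $(X,A)$. Theorem~\ref{accurate} then applies to normal or bounded errors without any model for the main effect.

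The results have limits. The lower bounds are conditional and concern the worst case. They use irregular covariate distributions and effect functions, and they need growing dimension, since exhaustive search takes polynomial time for fixed $p$. The weights in Lemma~\ref{dual} come from an existence argument. The factor $p^{7/2}$ has not been optimized, and we make no claim about performance at the sample sizes of typical trials. When $\omega$ decays more slowly than every power, the general bound in Theorem~\ref{main}(a) can be uninformative, and our sharp logarithmic rates rely on weights with very small $\zeta$. We do not know whether the dimension factor can be removed for all outcome models.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{dual}}
\begin{proof}
Fix $s$, put $\lambda=\eta^2/(4\bar\omega)$, and let $\nu$ be a dominating probability measure. The set $\mathcal W=\{W:|W|\leq1/(2\lambda)\}$ is convex and weakly compact in $L_2(\nu)$. For $G$ on $\Theta$ and $H$ on $\Theta_s$, let
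\[
F(W;G,H)=h_s(G)-P_GW+P_HW+\lambda(P_G+P_H)W^2 .
\]
This is affine in $(G,H)$. On $\mathcal W$ it is convex and norm continuous, hence weakly lower semicontinuous. Its minimum is attained at $W=(dP_G-dP_H)/\{2\lambda(dP_G+dP_H)\}$ and equals
\[
h_s(G)-\bar\omega\,\Delta(P_G,P_H)/\eta^2 .
\]
By (\ref{scale}), $h_s(G)\leq\bar\omega\max\{1,\Delta(P_G,P_H)/\eta^2\}$, so the minimum is at most $\bar\omega$. The minimax theorem of \citet{KFan} applies to convex--concave functions that are lower semicontinuous on a compact domain in the minimizing variable. It yields a single $W^0\in\mathcal W$ with $F(W^0;G,H)\leq\bar\omega$ for all $G,H$.

Let $m_0=\sup_{\theta\in\Theta_s}P_\theta\{W^0+\lambda(W^0)^2\}$ and $W_s=W^0-m_0$. Then $|W_s|\leq2/\lambda$. Since $e^t\leq1+t+t^2$ for $|t|\leq1$, we have $\log P_\theta e^{\lambda W_s}\leq0$ on $\Theta_s$. Taking $G$ and $H$ to be point masses gives, for every $\theta$,
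\[
\lambda^{-1}\log P_\theta e^{-\lambda W_s}\leq m_0-P_\theta W^0+\lambda P_\theta(W^0)^2\leq\bar\omega-(s\delta_\theta)_- .
\]
These inequalities imply (\ref{w1})--(\ref{w3}).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{upper}}
\begin{proof}
Write $d_i^*=d^*(x_i)$ and $\delta_i=\delta(x_i)$.

\emph{Step 1: a bound that holds for all ellipsoids.} Condition on the covariates. Let $\mathcal F$ be the set of all arrays $(s_i,f_i)_{i\leq n}$ of the form
\[
s_i=\sign(w^Tz_i),\qquad f_i=\frac{|u^Tz_i|}{|w^Tz_i|+\|L^Tz_i\|},
\]
with $u,w\in\mathbb R^q$, $L$ nonsingular, and all $f_i\leq1$. Let $\Lambda$ be the maximum of zero and the suprema over $\mathcal F$ of
\begin{equation}\label{two}
\frac1n\sum_if_is_id_i^*W_{s_i}(y_i)\qquad\text{and}\qquad\frac1n\sum_if_i\{(s_i\delta_i)_--a-W_{s_i}(y_i)\}.
\end{equation}
We claim that
\begin{equation}\label{Lam}
\E\Lambda\leq2\E\zeta(X)+Cq^2\log n/(\lambda n).
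\end{equation}

Round each $f_i$ down to a multiple of $1/n$. The rounded array is determined by the signs of
\[
u^Tz_i,\quad w^Tz_i,\quad u^Tz_i\pm tw^Tz_i,\quad(u^Tz_i\pm tw^Tz_i)^2-t^2\|L^Tz_i\|^2,
\]
for $i\leq n$ and $t\in\{1/n,\ldots,1\}$. These are $O(n^2)$ linear functions of the $O(q^2)$ entries of $(u,w,uu^T,uw^T,ww^T,LL^T)$. A set of $N$ linear functions of $k$ variables has at most $(2N+1)^k$ sign patterns. Hence there are at most $\exp(Cq^2\log n)$ rounded arrays.

Fix one of them, and let $Z$ be either average in (\ref{two}). If $s_i=d_i^*$ then $s_i\delta_i\geq0$, and otherwise $s_i\delta_i\leq0$. Jensen's inequality gives $\E e^{fT}\leq(\E e^T)^f$ for $f\in[0,1]$. Therefore (\ref{w1})--(\ref{w3}) and independence yield $\E e^{\lambda nZ}\leq e^{\lambda n\Pn\zeta}$. The usual exponential bound for a finite maximum shows that the expected maximum of zero and these averages is at most $\Pn\zeta+Cq^2\log n/(\lambda n)$.

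By (\ref{w1}) and $|W_s|\leq2/\lambda$, we have $(s\delta_i)_--a\leq\zeta(x_i)+2/\lambda$. Undoing the rounding thus increases either average by at most $(\Pn\zeta+4/\lambda)/n$. Averaging over the covariates proves (\ref{Lam}).

\emph{Step 2: a large score gives a valid cut.} Let
\[
\mathcal K=\{u:\|u\|\leq1,\ d_i^*u^Tz_i\geq0\text{ for all }i\}.
\]
Lowering the intercept of $d^*$ slightly and rescaling shows that the system $d_i^*u^Tz_i\geq1$, $i\leq n$, is feasible. By Cramer's rule it has a solution of norm at most $2^{\mathrm{poly}(p,b)}$. Hence $\mathcal K$ contains a ball of radius $2^{-\mathrm{poly}(p,b)}$.

Let $u\in\mathcal K$ lie in the current ellipsoid, and let $w$ be a probe. Then $|u^Tz_i|\leq|w^Tz_i|+2\|B^Tz_i\|$, so the triple $(\rho u/2,w,\rho B)$ defines an array in $\mathcal F$. Since $u^Tz_i=d_i^*|u^Tz_i|$, the first average in (\ref{two}) gives
\[
u^T\Gamma(w)\leq2\Lambda/\rho .
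\]
Thus the ellipsoids contain $\mathcal K$ as long as the largest score exceeds $2\Lambda/\rho$. Their volumes decrease by the factor $e^{-c/q}$ at each step. Within $\mathrm{poly}(p,b)$ iterations, the algorithm must therefore store the center $\bar w$ of an ellipsoid for which
\begin{equation}\label{small}
J(w)\leq2\Lambda/\rho\quad\text{for every probe }w .
\end{equation}
An early exit from the loop also implies (\ref{small}).

\emph{Step 3: small scores give a good center.} For a probe $w$, put $f_i=|w^Tz_i|/(|w^Tz_i|+\rho\|B^Tz_i\|)$. The second average in (\ref{two}) gives
\begin{equation}\label{score}
J(w)=\frac1n\sum_if_iW_{s_i}(y_i)\geq\frac1n\sum_if_i(s_i\delta_i)_--a-\Lambda .
\end{equation}
Let $\xi$ be uniform on $\Xi$, and put $T=\xi^TB^Tz_i/\|B^Tz_i\|$. This variable is symmetric, with $\E T^2=1$ and $\E T^4\leq3$. By the Paley--Zygmund inequality, $d_{\bar w}(x_i)T\geq1/2$ with probability at least $3/32$. On that event, $s_i=d_{\bar w}(x_i)$ and $f_i\geq1/3$. Averaging (\ref{score}) over $\xi$ and using (\ref{small}), we obtain
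\begin{equation}\label{emp}
\Pn(d_{\bar w}\delta)_-\leq32(a+3\Lambda/\rho).
\end{equation}

\emph{Step 4: the final selection.} Linear rules have VC dimension at most $q$. The maximal inequality for such classes \citep[Theorems 2.6.7 and 2.14.1]{VW} gives
\begin{equation}\label{vc}
\E U_n\leq CM\sqrt{q/n},\qquad U_n=\sup_w|(\Pn-\E)Sd_w|+\sup_w|(\Pn-\E)\delta d_w| .
\end{equation}
Now $(d\delta)_-=\delta(d^*-d)/2$ and $\Reg(d)=\E\{S(d^*-d)\}/2$. Hence
\[
\Reg(\hat d)\leq\Reg(d_{\bar w})+U_n\leq\Pn(d_{\bar w}\delta)_-+2U_n .
\]
This remains true if other centers are added to the pool. Combining it with (\ref{Lam}) and (\ref{emp}) proves the bound.

Finally, rounding the weights and square roots amounts to perturbing each weight. Polynomially many digits make the perturbation at most $\rho/n$, which adds at most $\rho/n$ to $\Lambda$. This and the rounding of $S$ are absorbed in the last term of the bound.
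\end{proof}

\noindent\textbf{Proof of Corollary~\ref{simple}}
\begin{proof}
We have $|W_s-N_s|\leq\lambda N_s^2$ and $|\lambda W_s|\leq1$. Hence
\[
\lambda^{-1}\log\E(e^{\pm\lambda W_s}\mid X=x)\leq\pm\bar N_s(x)+2\lambda\E(N_s^2\mid X=x).
\]
The weights are thus admissible with $\zeta(x)$ increased by $2\lambda\sum_s\E(N_s^2\mid X=x)$, whose mean is at most $4\lambda V$. Apply Theorem~\ref{upper}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{lower}}
\begin{proof}
Let $\eta=1/(100\sqrt n)$. By (\ref{scale}) there are $s,G,H$ with $H$ supported on $\Theta_s$,
\[
\Delta(P_G,P_H)\leq\eta^2,\qquad h:=h_s(G)\geq\omega(n^{-1/2})/20000 .
\]
We take $s=1$; the other case follows by reversing all signs. If $h\leq3M\eta$, the asserted lower bound is nonpositive for small $c$. So assume $h>3M\eta$. We show that, for large $n$, a learner with worst-case expected regret at most $h/200$ violates Assumption~\ref{clwe}. Put
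\[
r=\lceil(\log n)^{1.7}\rceil,\qquad m=\lceil1000\sqrt r\rceil,\qquad\iota=1/(100m).
\]
Every polynomial in $n$ is eventually smaller than $2^{r^{0.6}}$. We will use $n^{O(1)}$ CLWE pairs. Since $\Pr(|e|>\iota)\leq2e^{-cr^3}$, we may condition every noise variable on $|e|\leq\iota$, at a cost of $o(1)$ in total variation. The analysis of the alternative holds for each fixed $v$.

\emph{Step 1: two types of subjects.} Given $\alpha\in[m/(m+1),1]$, accept a CLWE pair with probability $\exp\{-(\alpha^{-2}-1)\|u\|^2/2\}$, and repeat until one is accepted. The acceptance probability is $\alpha^r\geq e^{-\sqrt r}=n^{-o(1)}$. For the accepted pair, $U=u/\alpha$ is standard normal. Under the alternative,
\[
\phi=\alpha t+e\pmod1,\qquad t=\sqrt r\,v^TU .
\]
Define two kinds of trial.
\begin{itemize}
\item Type $+$: draw $\alpha$ uniformly from $[m/(m+1),1]$ and generate $(U,\phi)$. Keep $U$ if $\dist(\phi,\Z)\leq\iota$.
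\item Type $-$: take $\alpha=1$. If $\dist(\phi,m^{-1}\Z)\geq1/(4m)$, keep $U$ with probability $\iota/2$. Otherwise discard it.
\end{itemize}
Under the null hypothesis, a kept vector is standard normal for either type. Under the alternative, the probability of keeping $U$ is a function $a_\pm(t)$. Let
\[
I=\{0\}\cup\bigcup_{k\geq1}\pm[k,\,k+k/m].
\]
The complement of $I$ consists of $2m$ bounded intervals with endpoints in $m^{-1}\Z$. We need four facts.

(i) If $a_+(t)>0$, then $\dist(t,I)\leq0.04/m$. Indeed, $|\alpha t-k|\leq2\iota$ for some allowed $\alpha$ and some integer $k$, and $k/\alpha\in I$.

(ii) If $a_-(t)>0$, then $\dist(t,m^{-1}\Z)\geq0.24/m$. Hence either $t\in I$ or $\dist(t,I)\geq0.24/m$.

(iii) If $t\in I$, then $a_-(t)\leq a_+(t)/2$. It suffices to show that $a_+(t)\geq\iota$ when $a_-(t)>0$, and by symmetry we may take $t>0$. The variable $\alpha t$ is uniform on $[tm/(m+1),t]$, an interval of length $l=t/(m+1)$. If $l\geq1$, then $a_+(t)\geq2\iota\lfloor l\rfloor/l\geq\iota$. If $l<1$, choose $k$ with $t\in[k,k+k/m]$. By (ii), the integer $k$ lies in $[tm/(m+1),t]$ at distance at least $2\iota$ from both ends. Thus $a_+(t)\geq2\iota/l\geq\iota$.

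(iv) Since $t\sim N(0,r)$, the density of $\alpha t$ modulo 1 is $1+o(1)$ uniformly. Therefore $\E a_+(t)=\{2+o(1)\}\iota$ and $\E a_-(t)=\{1/4+o(1)\}\iota$. Moreover, for large $r$,
\[
\Pr(t\in I)\leq\Pr(|t|>3\sqrt r)+\Pr\{\dist(t,\Z)\leq0.003\}<0.01 .
\]

\emph{Step 2: covariates with a linear boundary.} In both trials, also discard $U$ if $\|U\|_\infty>r$, an event of probability $o(\iota)$. Round $U$ to $\tilde U\in r^{-2}\Z^r$. This changes $t$ by at most $1/r\leq\iota$. Let $X$ list the monomials of degree at most $4m$ in $r^2\tilde U$, padded with zeros. There are at most $(r+1)^{4m}\leq p$ monomials, and each has $O(m\log r)\leq n$ bits.

Take the univariate polynomial that is positive on $I$ and has simple roots at the $4m$ points at distance $0.1/m$ from $I$. Its value at $\sqrt r\,v^T\tilde U$ is linear in $X$. By (i) and (ii), this value is nonzero for every kept vector. Let $d^*(X)$ be its sign, and let $\nu_\pm(x)$ be the probability that a trial of type $\pm$ is kept and produces $x$. Facts (i)--(iii) give
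\begin{equation}\label{dom}
\nu_+(x)=0\ \text{ if }d^*(x)=-1,\qquad\nu_-(x)\leq\nu_+(x)/2\ \text{ if }d^*(x)=1 .
\end{equation}
Let $X_\pm$ have law proportional to $\nu_\pm$. By (iv), $\Pr\{d^*(X_-)=1\}\leq0.03$. Also $\nu_\pm(x)\leq r^{-2r}$, because the normal density is at most one.

\emph{Step 3: outcomes.} Write $G=G_++G_-$, the restrictions to $\{\delta_\theta\geq0\}$ and $\{\delta_\theta<0\}$. By the Cauchy--Schwarz inequality, $|(P_G-P_H)S|\leq\sqrt2M\eta\leq h/2$. Since $P_HS\geq0$,
\[
\int\delta_\theta\,dG_+=h+P_GS\geq h/2 .
\]
Let $\bar G_\pm$ be the normalizations of $G_\pm$. Then $\int\delta_\theta\,d\bar G_+\geq h/2$ as well. Define a law for $(X,\theta)$ by
\[
\Pi(x,\cdot)=\{\nu_+(x)\bar G_++\nu_-(x)G_-\}/Z_0 ,
\]
where the normalizing constant lies in $[\iota,3\iota]$. Given $(X,\theta)$, let $Y\sim P_\theta$.

To sample $(X,Y)$ from $\Pi$, choose a type by a fair coin and run its trial. Retain a kept vector of type $-$ only with probability $G_-(\Theta)$, and repeat until a vector is retained. Then attach an independent outcome from $P_{\bar G_+}$ or $P_{\bar G_-}$, according to the type. None of this requires $v$.

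Where $d^*(x)=1$, we can write
\[
Z_0\,\Pi(x,\cdot)=\nu_-(x)G+\{\nu_+(x)-\nu_-(x)G_+(\Theta)\}\bar G_+ .
\]
By (\ref{dom}), the coefficient of $\bar G_+$ is at least $\nu_+(x)/2$. Define $\Pi'$ by replacing $G$ with $H$ in the first term, and leave $\Pi$ unchanged where $d^*(x)=-1$. Under $\Pi'$, we have $d^*(X)\delta_\theta\geq0$ almost surely.

The quantity $\Delta$ is homogeneous of degree one, and it does not increase when the same measure is added to both arguments. Hence the laws of $(X,Y)$ under $\Pi$ and $\Pi'$ have $\Delta\leq\eta^2\sum_x\nu_-(x)/Z_0\leq\eta^2$. By tensorization of the Hellinger distance, samples of size $n$ from them differ by at most $\sqrt n\,\eta=0.01$ in total variation.

\emph{Step 4: the learner's guarantee applies to $\Pi'$.} Independently for each $x$, draw $\theta(x)$ from $\Pi'(\cdot\mid x)$. Together with the marginal law of $X$, every realization defines a member of $\mathcal P_n(\Theta,p)$. Draw $n$ training subjects and one test subject from this random member. They can be coupled with independent draws from $\Pi'$ so as to agree unless two covariate vectors coincide. That event has probability at most $(n+1)^2r^{-2r}/\iota=o(1/n)$. Since $|\delta_\theta|\leq M$ and $h>3M\eta$, the learner trained on $\Pi'$ satisfies
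\begin{equation}\label{good}
\E\int\{\hat d(x)\delta_\theta\}_-\,d\Pi'\leq h/100 .
\end{equation}

A wrong decision at $x$ contributes $\nu_-(x)h/Z_0$ to this integral if $d^*(x)=-1$. It contributes at least $\nu_+(x)h/(4Z_0)$ if $d^*(x)=1$. By (iv), the left side of (\ref{good}) is therefore at least
\[
\frac h{13}\big[\Pr\{\hat d(X_+)=-1\}+\Pr\{\hat d(X_-)=1\}-0.03\big],
\]
where $X_+$ and $X_-$ are fresh independent draws. The two probabilities thus sum to at most $0.16$.

\emph{Step 5: the distinguisher.} Generate $n$ subjects by the sampling procedure for $\Pi$, and train the learner. Generate $X_+$ and $X_-$, and accept if $\hat d(X_+)=1$ and $\hat d(X_-)=-1$. Under the alternative, the acceptance probability is at least $1-0.16-0.01-o(1)>0.8$. Under the null hypothesis, $X_+$ and $X_-$ are independent and identically distributed given $\hat d$. The acceptance probability is then at most $1/4$.

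It remains to obtain a circuit. Draw $n$ encoded outcomes from each of $P_{\bar G_+}$ and $P_{\bar G_-}$ in advance. They are independent of the CLWE input, so some fixed choice of them preserves the gap between the acceptance probabilities. Build that choice into the circuit, together with an approximation to $G_-(\Theta)$. Stop the rejection loops after $n^{O(1)}$ attempts, and compute to $r$ binary places. Each acceptance or rounding decision changes with probability at most $r^{O(1)}2^{-r}$, so the total effect is $o(1)$. After fixing the random bits in the same way, we have a circuit of size $n^{O(1)}\leq2^{r^{0.6}}$ with a gap exceeding $1/2$. This contradicts Assumption~\ref{clwe}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}}
\begin{proof}
Apply Lemma~\ref{dual} with $\eta=n^{-1/2}$ and $\bar\omega=\omega(n^{-1/2})+Mn^{-1/2}$. Then $1/(\lambda n)=4\bar\omega$, and the weights are $O(Mn)$. Theorem~\ref{upper} gives (a). Under (\ref{range}), $p^{7/2}\log n=n^{o(1)}$, so (a) gives sufficiency in (b). Conversely, Theorem~\ref{lower} and $\beta\leq1/2$ show that regret $n^{-\beta+o(1)}$ forces $\omega(n^{-1/2})\leq n^{-\beta+o(1)}$. Monotonicity of $\omega$ extends this to all small $\eta$.
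\end{proof}

\noindent\textbf{Proof of Theorem~\ref{accurate}}
\begin{proof}
\emph{Upper bounds in (a) and (b).} Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
\[
\Psi(t)=\frac{T_k(1-2t)-1}{2k^2}=\sum_{i=1}^kc_it^i .
\]
On $[0,1]$ we have $-k^{-2}\leq\Psi\leq0$. For $t\leq0$ we have $\Psi(t)\geq|t|$, because $T_k$ is convex on $[1,\infty)$ and $T_k'(1)=k^2$. So the mean $\Psi(s\delta)$ satisfies (\ref{mean}) with $a=k^{-2}$ and $\zeta=0$. The coefficients alternate in sign, since the roots of $T_k(1-2t)$ are positive. Hence $\sum|c_i|\leq T_k(3)\leq6^k$.

For normal errors, let $N_s=\sum_ic_i\mathrm{He}_i(sS)$, where $\mathrm{He}_i$ is the monic Hermite polynomial. If $Z\sim N(t,1)$, then
\[
\E\,\mathrm{He}_i(Z)=t^i,\qquad\E\,\mathrm{He}_i(Z)^2=\sum_{l=0}^i\binom il^2l!\,t^{2(i-l)}\leq i!\,(1+t^2)^i .
\]
Given $(X,A)$, we have $S\sim N(\delta+AD,1)$. Thus $\bar N_s=\{\Psi(s\delta+D)+\Psi(s\delta-D)\}/2$. By Taylor's theorem, (\ref{mean}) holds with $a=k^{-2}$ and $\zeta=C^kD^2$, and we may take $V=C^kk!$.

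For Poisson outcomes, write $(R)_l=R(R-1)\cdots(R-l+1)$ and let
\[
N_s=\sum_{i=1}^kc_i(sA)^i\sum_{l=0}^i\binom il(-\mu)^{i-l}(R)_l .
\]
A Poisson variable with mean $t$ has $\E(R)_l=t^l$ and
\[
\E(R)_l^2=\sum_{i=0}^l\binom li^2i!\,t^{2l-i}\leq l!\,(t^2+t)^l .
\]
Hence $\bar N_s=\Psi(s\delta)$, and again we may take $V=C^kk!$.

Choose $k=\lfloor\log n/(2\log\log n)\rfloor$. Then $C^k=n^{o(1)}$ and $k!\leq n^{1/2}$. Corollary~\ref{simple} gives expected regret at most $32k^{-2}+n^{-1/4+o(1)}$.

\emph{Lower bounds in (a) and (b).} Let $t_i=\{1-\cos(i\pi/k)\}/2$ for $0\leq i\leq k$, and let $t_*=-k^{-2}$. Lagrange interpolation gives numbers $l_i$ such that $Q(t_*)=\sum l_iQ(t_i)$ for every polynomial $Q$ of degree at most $k$. They sum to one, and $l_i$ has sign $(-1)^i=T_k(1-2t_i)$. Consequently
\[
\sum_i|l_i|=T_k(1+2k^{-2})\leq\cosh2<4 .
\]
Let $H$ put mass proportional to $\max(l_i,0)$ at $\delta=t_i$. Let $G$ put mass proportional to $(l_i)_-$ at $t_i$ and to $1$ at $t_*$. The two normalizing constants are equal and at most $5/2$. So $G$ and $H$ have the same first $k$ moments, and $h_1(G)\geq2/(5k^2)$.

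Take $D=0$ in the normal case and $\mu=1$ in the Poisson case. In both cases, the likelihood ratios $L_\delta=dP_\delta/dP_0$ satisfy $P_0(L_\delta L_{\delta'})=e^{\delta\delta'}$. Therefore
\[
\Delta(P_G,P_H)\leq\int|dP_G-dP_H|\leq\Big[\sum_{i>k}\frac1{i!}\Big\{\int\delta^i\,d(G-H)\Big\}^2\Big]^{1/2}\leq\frac3{\sqrt{k!}} .
\]
For $k=\lceil3\log n/\log\log n\rceil$, this is at most $1/n$. Hence $\omega(n^{-1/2})\geq c(\log\log n/\log n)^2$, and Theorem~\ref{lower} applies.

\emph{Part (c).} Let $\tau=\log n/\{8(1+2K)\}$, so that $e^{\tau|S|}\leq n^{1/8}$. Pool the runs with
\[
N_s=(\gamma e^{-\tau sS}-1)/\tau,\qquad\gamma\in\{1/n,2/n,\ldots,1\}.
\]
We have $\E(e^{-\tau sS}\mid X=x)=e^{-\tau s\delta(x)}\,\E\cosh[\tau\{D(x)+\epsilon\}]$. If $D=0$ and $\gamma=1/\E\cosh(\tau\epsilon)$, then $\bar N_s=(e^{-\tau s\delta}-1)/\tau$, which satisfies (\ref{mean}) with $a=1/\tau$ and $\zeta=0$. For general $D$ and the nearest grid value of $\gamma$, the mean changes by at most $\zeta=n^{1/8}(|D|+1/n)$. Thus $\E\zeta\leq2n^{-1/8}$, and we may take $V=4n^{1/4}$. Corollary~\ref{simple} gives expected regret at most $32/\tau+n^{-1/8+o(1)}$.
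\end{proof}

\noindent\textbf{Proof of Theorem~\ref{inaccurate}}
\begin{proof}
Here $\theta=(\delta,D)$.

\emph{Part (a).} Let $G$ be uniform on $(\pm\kappa,0)$ and $H$ uniform on $(0,\pm\kappa)$. In each arm and under either mixture, the residual is $\epsilon$ plus an independent fair sign times $\kappa$. Thus $P_G=P_H$ and $\omega(0)\geq\kappa/2$. Apply Theorem~\ref{lower}.

\emph{Upper bound in (b).} The error density $f$ satisfies $(1-\partial^2)^jf=\mathfrak d$ in the sense of distributions, where $\mathfrak d$ is the unit mass at zero. Fix a smooth $\chi$ with $0\leq\chi(t)\leq t_-$ for all $t$ and $\chi(t)=-t$ for $t\leq-1$. For $0<\tau\leq1$, put
\[
\Psi(t)=\tau\chi\{(t+\kappa)/\tau\},\qquad N_s=\{(1-\partial^2)^j\Psi\}(sS).
\]
Integration by parts gives $\E(N_s\mid X,A)=\Psi(s\delta+sAD)$. This is nonnegative, vanishes when $s\delta\geq0$, and is at least $(s\delta)_--2\kappa-\tau$. So (\ref{mean}) holds with $a=2\kappa+\tau$ and $\zeta=0$.

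The derivatives of $\Psi$ of orders $2$ to $2j$ are bounded by $C\tau^{1-2j}$ and supported on an interval of length $\tau$. Since $f$ is bounded, we may take $V=C\tau^{3-4j}$. Apply Corollary~\ref{simple} with $\tau=(p^5\log n/n)^{1/(4j-1)}$.

\emph{Lower bound in (b).} Take $D=0$ and a small $\tau>0$. For $0\leq i\leq2j$, place mass $2^{1-2j}\binom{2j}i$ at $\delta=(i-1)\tau$. Assign the even indices to $G$ and the odd indices to $H$. Then $H$ is supported on $\delta\geq0$, and $h_1(G)=2^{1-2j}\tau$.

Here $S$ is independent of $A$, and the two densities of $S$ differ by a multiple of a finite difference of $f$ of order $2j$. That finite difference equals $\tau^{2j}f^{(2j)}$ convolved with a probability density that is bounded by $1/\tau$ and supported on $[-2j\tau,2j\tau]$. The density $f(y)$ is $e^{-|y|}$ times a polynomial in $|y|$ with positive coefficients. Hence $\log f$ is Lipschitz, and $f^{(2j)}$ is $\pm\mathfrak d$ plus a function bounded by $Cf$. The two densities are therefore at least $cf(y)$, and they differ by at most
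\[
C\tau^{2j}f(y)+C\tau^{2j-1}\mathbb I(|y|\leq2j\tau).
\]
It follows that $\Delta(P_G,P_H)\leq C\tau^{4j-1}$, so $\omega(n^{-1/2})\geq cn^{-1/(4j-1)}$. Combine this with $\omega(0)\geq\kappa/2$ and apply Theorem~\ref{lower}.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{binary}}
\begin{proof}
In (a), the law of $Y$ is affine in $\delta\in[-1/2,1/2]$. The uniform mixture of $\delta=\pm1/2$ thus equals the law at $\delta=0$, and $\omega(0)\geq1/4$.

In (b), label the arms $1,-1,0$ and put $S=\frac32A\{R-g(X)\}$, so that $\delta=(\beta_1-\beta_{-1})/2$. Let $(\beta_1,\beta_{-1},\beta_0)$ be $(5,2,-7)$ plus a permutation of $(2,0,-2)$. Take $G$ uniform on the even permutations and $H$ uniform on the odd ones. Each arm has the same outcome law under both mixtures. The values of $2\delta$ are $5,5,-1$ under $G$ and $7,1,1$ under $H$. Hence $\omega(0)\geq1/6$. Arm $0$ is always worst, so replacing a recommendation of arm $0$ by arm $1$ can only improve a rule.

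In both cases the conclusion follows from Theorem~\ref{lower}.
\end{proof}

\end{document}
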